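\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\EE{{\mathbb{E}}}

\begin{document}

\title{Short Proofs for Proportional-to-Product\\
Content Placement in Peer-to-Peer\\
Video-on-Demand Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of two theorems of Tan and Massouli\'e on content placement in a loss network model of video-on-demand, where requests come from outside the serving peers. The main one concerns a ``large catalogue'' that grows in proportion to the number of peers, has finitely many popularity classes, and offers a load $\rho<1$. It states that under their random placement and counter-based acceptance rule, with high probability in a large system, the rejection probability is bounded by a function of the cache size $M$ that vanishes as $M\to\infty$. We deduce this from one inequality that bounds the losses of any placement in terms of the total popularity of its under-replicated contents. The proof gives a bound exponentially small in $M$, and it extends to Zipf popularities with exponent below one. We also treat a fixed catalogue with repacking, at any load. There, a single cache swap and a comparison with Poisson distributions show that every content has limiting acceptance probability $\min\{1,1/\rho\}$.
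\end{abstract}

\section{Introduction}
\label{sec:intro}
A video-on-demand provider can relieve its data center by storing videos on many small peers, called boxes. A box stores few videos and uploads few streams at a time, so the relief depends on how the videos are placed. Tan and Massouli\'e \cite{TM} modeled such a system as a loss network, in which a request that the boxes cannot serve at once is rejected and goes to the data center.

For requests that come from outside the boxes (the Distributed Server Network), they showed that random placement driven by popularity is asymptotically optimal in two regimes. In both, the number $B$ of boxes tends to infinity at a constant load $\rho$.
\begin{itemize}
\item \textbf{Fixed catalogue} \cite[Theorem 1]{TM}: If ongoing requests may be moved between boxes, each content is accepted with limiting probability $\min\{1,1/\rho\}$.
\item \textbf{Large catalogue} \cite[Theorem 3]{TM}: Suppose that there are $\Theta(B)$ contents in finitely many popularity classes, and that $\rho<1$. Under a counter-based acceptance rule, the rejection probability is, with high probability, at most some $\phi(M)$ that tends to zero as the cache size $M$ grows.
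\end{itemize}

The second result is our main subject. Its original proof has five stages. Two show that most contents have a typical number of replicas, and two show that most boxes hold a typical mix of such contents. The last shows that most of these contents have most of their replicas in such boxes, and then bounds the losses.

We find that the composition of the boxes need not be studied at all. Call a content \emph{scarce} if the number of boxes holding it is below $\sqrt{\rho}$ times its proportional share of the storage. The other contents cannot overload \emph{any} box, simply because a box has only $M$ slots. The harm done by scarce contents is bounded by a first moment. The only property of the placement left to check is that the scarce contents have small total popularity. The resulting proof uses the same placement and acceptance rule as \cite{TM}, and it yields an exponentially small $\phi(M)$.

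Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets out the model. Section~\ref{sec:fixed} treats the fixed catalogue. Section~\ref{sec:large} proves the large catalogue theorem and can be read without Section~\ref{sec:fixed}. We do not consider the Pure P2P scenario of \cite{TM}, in which the boxes themselves issue the requests.

\section{Related Work}
\label{sec:related}
The model, the placement strategies and the acceptance rule are all due to Tan and Massouli\'e \cite{TM}, whose arXiv numbering we follow. From their large catalogue proof we keep the use of a Chernoff bound for replica counts and of the bounded differences inequality. We drop their analysis of ``good boxes,'' together with its hypergeometric comparison and its birthday estimate for repeated contents. Their final estimate decays polynomially in $M$.

Leconte, Lelarge and Massouli\'e \cite{LLM12} proved that proportional placement with greedy matching is efficient in an underloaded system when storage grows logarithmically with the system size. Using local weak limits of random graphs, they also found that the inefficiency of an optimal matching is exponentially small in the storage size. They extended the matching analysis to general server capacities in \cite{LLM13}, and studied replication through a mean-field approximation in \cite{LLM14}. Exponential decay is thus known for optimal matchings. Our bound concerns the dynamic counter-based rule, for which we know of no proof other than that of \cite{TM}.

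Mukhopadhyay, Hegde and Lelarge \cite{MHL} considered a fixed catalogue without repacking. By fluid limits, they obtained optimal total throughput for a greedy placement, and for proportional-to-product placement with one slot per box.

Finally, several of our tools are classical. Whitt \cite{Whitt} bounded the blocking on a route in terms of the loads offered to its links, and Lemma~\ref{lem:loss} uses a cruder, infinite-server form of this idea. The proof of Theorem~\ref{thm:fixed} is a direct instance of Kelly's argument \cite{Kelly} that a large loss network concentrates near its most likely state. The swap in Lemma~\ref{lem:swap} is the cache update of \cite{TM}. The product form for such random replacement goes back to Gelenbe \cite{Gelenbe}.

\section{Model Description}
\label{sec:model}
There are $B$ boxes, each with $M$ storage slots and $U$ upload connections. Box $b$ holds a set $\mathcal{J}_b$ of at most $M$ contents from a finite catalogue $\mathcal{C}$, and this set does not change over time. Requests for the contents $c\in\mathcal{C}$ form independent Poisson processes with rates $\nu_c>0$. An accepted request occupies one connection for one time unit. The total rate, the load and the popularities are
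\[
\Lambda=\sum_{c}\nu_c,\qquad \rho=\frac{\Lambda}{BU},\qquad p_c=\frac{\nu_c}{\Lambda}.
\]
For $\mathcal{S}\subseteq\mathcal{C}$, we write $p(\mathcal{S})=\sum_{c\in\mathcal{S}}p_c$, and we let $D_{\mathcal{S}}$ be the number of boxes holding at least one content of $\mathcal{S}$. In particular, $D_c$ is the number of distinct boxes holding $c$.

Let $\mathbf{n}=\{n_c\}$ count the ongoing requests. By Hall's theorem, these can be matched to connections of boxes that hold the requested contents if and only if
\begin{equation}
\sum_{c\in\mathcal{S}}n_c\le UD_{\mathcal{S}},\quad\forall\,\mathcal{S}\subseteq\mathcal{C}.
\label{eq:hall}
\end{equation}
We then call $\mathbf{n}$ feasible. For a given placement and acceptance rule, $A_c$ denotes the steady-state probability that a request for $c$ is accepted. The rejection probability of the system is
\[
R=\sum_c p_c(1-A_c).
\]
When the placement is random, so are $A_c$ and $R$.

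\section{Fixed Catalogue Model}
\label{sec:fixed}
In this section $\mathcal{C}$, $\{p_c\}$, $U$, $\rho$ and $M\le|\mathcal{C}|$ are fixed, so that $\nu_c=\rho Up_cB$. A request is accepted whenever the resulting vector is feasible, which may require moving (``repacking'') ongoing requests. The stationary distribution of this loss network has the standard product form \cite{Kelly}
\begin{equation}
\pi(\mathbf{n})\propto\prod_c\frac{\nu_c^{n_c}}{n_c!}\quad\text{for feasible }\mathbf{n}.
\label{eq:product}
\end{equation}

\subsection{A Property of Proportional-to-Product Placement}
Under \textbf{``proportional-to-product'' placement}, the caches are independent, and each equals a given $M$-element set $j\subseteq\mathcal{C}$ with probability $m_j\propto\prod_{c\in j}p_c$.

\begin{lemma}
\label{lem:swap}
If $J$ has distribution $\{m_j\}$, then $\Pr(J\cap\mathcal{S}\ne\emptyset)\ge p(\mathcal{S})$ for all $\mathcal{S}\subseteq\mathcal{C}$.\hfill$\diamond$
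\end{lemma}

\begin{IEEEproof}
Draw a content $X$ from $\{p_c\}$, independently of $J$. If $X\in J$, let $J'=J$. Otherwise, form $J'$ by putting $X$ in place of a uniformly chosen element of $J$. If $j'$ is obtained from $j$ by putting $c$ in place of $d$, then $m_jp_c/M=m_{j'}p_d/M$. Hence $(J,J')$ and $(J',J)$ have the same distribution, and so do $J$ and $J'$. Since $X\in J'$, the set $J'$ meets $\mathcal{S}$ whenever $X\in\mathcal{S}$.
\end{IEEEproof}

\subsection{Optimality Under Many-User Asymptotics}
\begin{theorem}
\label{thm:fixed}
For a fixed catalogue with proportional-to-product placement and repacking, and any fixed $\rho>0$, almost surely
\[
\lim_{B\to\infty}A_c=\min\{1,1/\rho\},\quad\forall\,c\in\mathcal{C}.
\]
\hfill$\diamond$
\end{theorem}

This is Theorem 1 of \cite{TM}. The limit is optimal, since the boxes can carry at most $BU=\Lambda/\rho$ requests at a time.

\begin{IEEEproof}
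Let $a=\min\{1,1/\rho\}$ and $|\mathbf{n}|=\sum_cn_c$. By Lemma~\ref{lem:swap} and the strong law of large numbers, almost surely there are $\epsilon_B\to0$ such that $D_{\mathcal{S}}\ge(1-\epsilon_B)Bp(\mathcal{S})$ for all $\mathcal{S}$. Since $a\nu_c\le UBp_c$, the vector $\mathbf{k}$ with $k_c=\lfloor(1-\epsilon_B)a\nu_c\rfloor$ satisfies \eqref{eq:hall}.

Let $Q$ be the joint distribution of independent Poisson variables with means $a\nu_c$. By \eqref{eq:product}, every feasible $\mathbf{n}$ satisfies
\[
\pi(\mathbf{n})\le\frac{\pi(\mathbf{n})}{\pi(\mathbf{k})}
=a^{|\mathbf{k}|-|\mathbf{n}|}\,\frac{Q(\mathbf{n})}{Q(\mathbf{k})}.
\]
As $k_c/(a\nu_c)\to1$, Stirling's formula gives $Q(\mathbf{k})=e^{-o(B)}$. The power of $a$ equals $1$ if $\rho\le1$. If $\rho>1$, it is at most $\rho^{BU-|\mathbf{k}|}=e^{o(B)}$, because $|\mathbf{n}|\le BU=a\Lambda$. Thus $\pi(\mathbf{n})\le e^{o(B)}Q(\mathbf{n})$, uniformly in $\mathbf{n}$.

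For each $\eta>0$, the event $|n_c/\nu_c-a|>\eta$ has probability $e^{-\Omega(B)}$ under $Q$, by the Chernoff bound. The same therefore holds under $\pi$. Since $n_c/\nu_c\le1/(\rho p_c)$ is bounded, Little's law gives $A_c=\EE_\pi[n_c]/\nu_c\to a$.
\end{IEEEproof}

\section{Large Catalogue Model}
\label{sec:large}
The catalogue now consists of finitely many classes. Class $i$ has $\alpha_iB$ contents, each requested at rate $\nu_i$, where $\alpha_i,\nu_i>0$ are fixed. We assume that $\rho=\sum_i\alpha_i\nu_i/U<1$. We write $\nu_{\min}=\min_i\nu_i$ and $p_{\max}=\max_cp_c$, and note that $p_{\max}=O(1/B)$.

Under \textbf{``modified proportional-to-product'' placement}, the $MB$ slots are filled independently, each with content $c$ with probability $p_c$. A box may thus hold a content more than once. Requests are handled as follows \cite{TM}.

\noindent\hrulefill\\
\textbf{Counter-Based Acceptance Rule}

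\noindent\hrulefill\\
Fix an integer $L\ge1$. A request for $c$ \emph{selects} $L$ distinct boxes uniformly at random among those holding $c$. It is accepted if each of their counters is below $LU$, and it then adds one to these $L$ counters until it ends. If $c$ has fewer than $M^{3/4}$ replicas, or if $D_c<L$, the request selects no box and is rejected.

\noindent\hrulefill

\medskip
The $M^{3/4}$ cutoff is Assumption 1 of \cite{TM}. The rule keeps $\mathbf{n}$ feasible, since the requests for contents in $\mathcal{S}$ add $L\sum_{c\in\mathcal{S}}n_c$ in total to $D_{\mathcal{S}}$ counters, each at most $LU$.

\subsection{A Loss Bound for Arbitrary Placements}
Define
\[
\sigma=\sqrt{\rho},\qquad
\mu_c=MBp_c=\frac{M\nu_c}{\rho U},\qquad
\mu=\frac{M\nu_{\min}}{\rho U}.
\]
Here $\mu_c\ge\mu$ is the proportional share of the slots for content $c$. We call $c$ \textbf{scarce} if $D_c<\sigma\mu_c$, and \textbf{regular} otherwise, and we use the same words for its requests. Let
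\[
\beta=\sum_{c\text{ scarce}}p_c,\qquad \theta=\sigma e^{1-\sigma}<1.
\]

\begin{lemma}
\label{lem:loss}
If $\sigma\mu\ge\max\{L,M^{3/4}\}$, then for every placement the counter-based rule satisfies
\begin{equation}
R\le(1+UL^2)\,\beta+L\,\theta^{LU}.
\label{eq:loss}
\end{equation}
\hfill$\diamond$
\end{lemma}

\begin{IEEEproof}
By the hypothesis, every regular request selects $L$ boxes. The regular requests that select box $b$, whether accepted or not, form a Poisson process; call its rate $g_b$. Let $s_b$ be the corresponding rate for scarce requests. A regular content held by $b$ contributes
\[
\frac{L\nu_c}{D_c}\le\frac{L\nu_c}{\sigma\mu_c}=\frac{\sigma LU}{M}
\]
to $g_b$. A box holds at most $M$ contents, and a request selects at most $L$ boxes, so
\begin{equation}
g_b\le\sigma LU,\quad \sum_bg_b\le L\Lambda,\quad \sum_bs_b\le L\beta\Lambda.
\label{eq:rates}
\end{equation}

Call a box \emph{full} if its counter equals $LU$. Box $b$ can be full only if it was selected during the last time unit by at least one scarce request, or by at least $LU$ regular requests. The first event has probability at most $s_b$. The number $Y$ of regular requests in question is Poisson with mean $g_b$, so the second event has probability at most
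\[
\sigma^{LU}\,\EE[\sigma^{-Y}]=\sigma^{LU}e^{g_b(1/\sigma-1)}\le\theta^{LU}.
\]

An arriving request is scarce with probability $\beta$. With probability $g_b/\Lambda$ it is regular and selects $b$, and this is independent of the state that it finds. A regular request is rejected only if it selects a full box. By the union bound and \eqref{eq:rates},
\[
R\le\beta+\sum_b\frac{g_b}{\Lambda}\left(s_b+\theta^{LU}\right)
\le\beta+LU\cdot L\beta+L\,\theta^{LU}.
\]
\end{IEEEproof}

\begin{remark}
The same proof applies to i.i.d.\ durations of mean one. In place of the requests of the last time unit, count those that would be in progress if all had been accepted. In steady state, their numbers are Poisson with the same means.\hfill$\diamond$
\end{remark}

\subsection{Efficiency of Proportional-to-Product Placement}
It remains to bound $\beta$. We use two textbook inequalities, valid for $t>0$. The Chernoff bound \cite[Theorem 2.1]{JLR} states that a binomial variable $X$ satisfies
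\[
\Pr(X\le\EE[X]-t)\le e^{-t^2/(2\EE[X])}.
\]
The bounded differences inequality \cite{McD} states that if $f$ is a function of $n$ independent variables, and changing one of them changes $f$ by at most $d$, then
\[
\Pr(f\ge\EE[f]+t)\le e^{-2t^2/(nd^2)}.
\]

\begin{lemma}
\label{lem:scarce}
Let $\delta=e^{-(1-\sigma)^2\mu/8}$. Under modified proportional-to-product placement, if $Mp_{\max}\le1-\sigma$, then $\EE[\beta]\le\delta$ and
\begin{equation}
\Pr(\beta>2\delta)\le\exp\left(-\frac{2\delta^2}{MBp_{\max}^2}\right).
\label{eq:conc}
\end{equation}
\hfill$\diamond$
\end{lemma}

\begin{IEEEproof}
The variable $D_c$ is binomial with parameters $B$ and $1-(1-p_c)^M$. The latter lies between $Mp_c(1-Mp_c/2)$ and $Mp_c$, so
\[
(1+\sigma)\mu_c/2\le\EE[D_c]\le\mu_c.
\]
By the Chernoff bound with $t=(1-\sigma)\mu_c/2$, each content is scarce with probability at most $\delta$. Hence $\EE[\beta]\le\delta$.

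If one slot is changed from $c$ to $c'$, then only $c$ can become scarce and only $c'$ can become regular. So $\beta$ changes by at most $p_{\max}$, and the bounded differences inequality gives \eqref{eq:conc}.
\end{IEEEproof}

We can now prove the main theorem.

\begin{theorem}
\label{thm:large}
Fix $U$, $\{\alpha_i\}$ and $\{\nu_i\}$ with $\rho<1$. There are constants $K,\kappa>0$, depending only on these, for which the following holds. For every fixed $M$, under modified proportional-to-product placement and the counter-based rule with $L=\max\{1,\lfloor\sigma\mu\rfloor\}$,
\[
R\le\phi(M)\triangleq Ke^{-\kappa M}
\]
with probability tending to one as $B\to\infty$.\hfill$\diamond$
\end{theorem}

This contains Theorem 3 of \cite{TM}, which asserts the same for a suitable $L$ and some $\phi$ decreasing to zero.

\begin{IEEEproof}
Since $\mu$ is proportional to $M$, there is an $M_0$ such that $\sigma\mu\ge M^{3/4}$ for all $M\ge M_0$. For such $M$, Lemma~\ref{lem:loss} applies. Since $p_{\max}=O(1/B)$, Lemma~\ref{lem:scarce} applies for large $B$, and the right-hand side of \eqref{eq:conc} tends to zero. So, with probability tending to one,
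\begin{equation}
R\le2(1+UL^2)\,e^{-(1-\sigma)^2\mu/8}+L\,\theta^{LU}.
\label{eq:final}
\end{equation}
Both $\mu$ and $L$ are $\Theta(M)$, so this bound is at most $Ke^{-\kappa M}$ for suitable $K$ and $\kappa$. Taking $K\ge e^{\kappa M_0}$ covers the case $M<M_0$, because $R\le1$.
\end{IEEEproof}

\begin{remark}
The choice of $L$ is not delicate. The bound \eqref{eq:final} holds for $M\ge M_0$ and any $L\le\sigma\mu$, and it tends to zero whenever $L\to\infty$ in this range.\hfill$\diamond$
\end{remark}

\begin{remark}
For this placement, no acceptance rule gives faster than exponential decay. Indeed, $R$ is at least the total popularity of the contents with no replica. This quantity has mean $\sum_cp_c(1-p_c)^{MB}$, and by bounded differences it converges in probability to
\[
\sum_i\frac{\alpha_i\nu_i}{\rho U}\,e^{-M\nu_i/(\rho U)}.
\]
We do not claim that our exponent $\kappa$ is the best possible.\hfill$\diamond$
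\end{remark}

\subsection{Individual Contents and General Popularities}
The discussion in \cite{TM} also phrases the conclusion content by content, and for storage that grows slowly with $B$. Both forms follow at once.

\begin{corollary}
In the setting of Theorem~\ref{thm:large}:

(i) Whenever $R\le\phi(M)$, all but a fraction $O(\sqrt{\phi(M)})$ of the contents satisfy $1-A_c\le\sqrt{\phi(M)}$.

(ii) If $M\to\infty$ with $B$, however slowly, and $M=o(B)$, then $R\to0$ in probability.\hfill$\diamond$
\end{corollary}

\begin{IEEEproof}
By Markov's inequality, the contents that violate the bound in (i) have total popularity at most $\sqrt{\phi(M)}$. Each has popularity at least $\nu_{\min}/(\rho UB)$, and $|\mathcal{C}|=\Theta(B)$, which proves (i). In (ii) we have $Mp_{\max}\to0$, so \eqref{eq:loss} and $\EE[\beta]\le\delta$ give $\EE[R]\to0$.
\end{IEEEproof}

Tan and Massouli\'e ask about popularity distributions beyond the class model, such as Zipf's. Our two lemmas make no use of the classes, which leads to a partial answer.

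\begin{corollary}
\label{cor:zipf}
Fix $U$, $\rho<1$ and $\nu_{\min}>0$. The conclusion of Theorem~\ref{thm:large} holds for any sequence of catalogues of load $\rho$ in which all $\nu_c\ge\nu_{\min}$ and $p_{\max}\to0$. In particular, it holds for $\lfloor\alpha B\rfloor$ contents with $p_c\propto(c_0+c)^{-z}$, where $\alpha>0$, $c_0\ge0$ and $0<z<1$ are fixed.\hfill$\diamond$
\end{corollary}

The proof is in the Appendix.

\section{Conclusion}
For a large catalogue at load below one, the losses of the counter-based rule are controlled by one statistic of the placement, the total popularity of the scarce contents. Bounding this statistic proves the theorem of Tan and Massouli\'e with an exponential rate in the cache size. For a fixed catalogue, optimality comes from the fact that inserting a requested content preserves the distribution of a cache. We have not determined the best exponent for the counter-based rule, nor treated Zipf exponents $z\ge1$.

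\begin{thebibliography}{99}

\bibitem{Gelenbe}
E.~Gelenbe.
A unified approach to the evaluation of a class of replacement algorithms.
\emph{IEEE Trans. Computers}, C-22(6):611--618, 1973.

\bibitem{Harris}
T.~E. Harris.
A lower bound for the critical probability in a certain percolation process.
\emph{Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.

\bibitem{JLR}
S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski.
\emph{Random Graphs}. Wiley, 2000.

\bibitem{Kelly}
F.~P. Kelly.
Loss networks.
\emph{Ann. Appl. Probab.}, 1(3):319--378, 1991.

\bibitem{LLM12}
M.~Leconte, M.~Lelarge, and L.~Massouli\'e.
Bipartite graph structures for efficient balancing of heterogeneous loads.
In \emph{Proc. ACM SIGMETRICS}, 2012.

\bibitem{LLM13}
M.~Leconte, M.~Lelarge, and L.~Massouli\'e.
Convergence of multivariate belief propagation, with applications to cuckoo hashing and load balancing.
arXiv:1207.1659, 2012.

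\bibitem{LLM14}
M.~Leconte, M.~Lelarge, and L.~Massouli\'e.
Adaptive replication in distributed content delivery networks.
arXiv:1401.1770, 2014.

\bibitem{McD}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{MHL}
A.~Mukhopadhyay, N.~Hegde, and M.~Lelarge.
Optimal content replication and request matching in large caching systems.
arXiv:1801.02889, 2018.

\bibitem{TM}
B.~Tan and L.~Massouli\'e.
Optimal content placement for peer-to-peer video-on-demand systems.
arXiv:1004.4709, 2010. Journal version in \emph{IEEE/ACM Trans. Networking}, 21(2), 2013.

\bibitem{Whitt}
W.~Whitt.
Blocking when service is required from several facilities simultaneously.
\emph{AT\&T Tech. J.}, 64(8):1807--1856, 1985.

\end{thebibliography}

\appendix[Proof of Corollary~\ref{cor:zipf}]
Lemma~\ref{lem:loss} and the bound $\EE[\beta]\le\delta$ hold as before, so we only need a substitute for \eqref{eq:conc}. We use Harris's inequality \cite{Harris}: an increasing function and a decreasing function of independent Bernoulli variables have nonpositive covariance.

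Fix $c\ne c'$, and let $T$ be the set of slots holding $c$. Each slot belongs to $T$ independently, and the indicator that $c$ is scarce is a decreasing function of $T$. Given $T$, the remaining slots hold $c'$ independently with probability $p_{c'}/(1-p_c)$. So $\Pr(c'\text{ is scarce}\mid T)$ is an increasing function of $T$. The indicators that $c$ and $c'$ are scarce thus have nonpositive covariance, and
\[
\operatorname{Var}(\beta)\le\sum_cp_c^2\le p_{\max}.
\]
Chebyshev's inequality gives $\Pr(\beta>2\delta)\le p_{\max}/\delta^2\to0$. The proof of Theorem~\ref{thm:large} then goes through unchanged.

For the Zipf distribution, the normalizing sum is asymptotic to $(\alpha B)^{1-z}/(1-z)$. Hence $p_{\max}=O(B^{z-1})\to0$, and the smallest request rate tends to $\rho U(1-z)/\alpha>0$. Both hypotheses are therefore met.

\end{document}
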